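\documentclass[11pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\risk}{\mathcal E}
\newcommand{\riso}{r_{\mathrm{iso}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Cross-validation Leaves Holes in Scattered Data Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shepard's model and moving least squares of higher degree $q$ depend on the support radius of a kernel, which is often chosen by leave-one-out cross-validation. We determine the radius it picks for exact samples at $n$ uniformly random nodes on the $d$-dimensional torus. If $d<2q+2$, it stops as soon as no node is isolated, and this is too early. The chosen model is undefined on part of the domain with probability tending to $1/2$ for $d=1$ and to $1$ for $d\ge2$. With the usual value zero in these holes, the risk is then of order $1/n$ for every degree, whereas the best radius achieves $n^{-(2q+2)/d}$ up to logarithms. We compute the limit laws.

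Using fewer folds repairs the method. On the circle, $V$-fold cross-validation is asymptotically optimal if and only if $V\to\infty$ and $V=o(\log n)$. For $2\le d<2q+2$ there is a sharp threshold at $V=\log n/((d-1)\log\log n)$.
\end{abstract}

\section{Introduction}

We want to recover a function $f$ on the torus $\T^d=\mathbb R^d/\mathbb Z^d$ from exact samples $\bm Z=(X_i,f(X_i))_{i=1}^n$ at independent, uniformly distributed nodes. A classical method is \emph{moving least squares}, cf.\,\cite{LS81}. Given a kernel $K$ supported on the unit ball and a radius $r$, it sets $R_r(\bm Z)(x)=P(0)$, where $P$ minimizes
\[
 \sum_{j}K(u_j)\,|f(X_j)-P(u_j)|^2,\qquad u_j=\frac{X_j-x}{r},
\]
over the polynomials of degree at most $q$. The case $q=0$ is Shepard's model \cite{Sh68}. The fit needs at least $D=\binom{q+d}{d}$ nodes in the open ball $B(x,r)$, and almost surely $D$ nodes suffice. Where there are fewer we put $R_r(\bm Z)(x)=0$, which for $q=0$ is the convention $0/0=0$ of \cite{GKKH02}.

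The quality of a radius is measured by the \emph{risk functional}
\[
 \risk(r)=\int_{\T^d}|R_r(\bm Z)(x)-f(x)|^2\,\mathrm dx .
\]
To estimate it, split the indices into $V\ge2$ folds of equal size and let $\bm Z_{-i}$ be the sample without the fold of $i$. The \emph{cross-validation score} is
\[
 \CV(r)=\frac1n\sum_{i=1}^n|R_r(\bm Z_{-i})(X_i)-f(X_i)|^2,
\]
and $V=n$ gives the leave-one-out score. Let $\hat r$ be its minimizer.

For noisy data, leave-one-out cross-validation is asymptotically optimal under standard assumptions, cf.\,\cite{HM85,XL02} and the survey \cite{AC10}. Pre-asymptotic bounds can be found in \cite[Chapter~8]{GKKH02} and \cite{AV22}. For exact data, weighted leave-one-out estimates of the risk are proposed in \cite{PR25}, and convergence rates of moving least squares at random nodes are proved in \cite{TAS26}. Our starting point is the work of Bartel and Hielscher \cite{BH22}. They bound the difference of score and risk for a fixed parameter and apply this to Shepard's model on the circle, on an event where the mesh norm is smaller than the radius. In \cite[Remark~3.9]{BH22} such a bound is used at the minimizer of the score. This raises a question which does not seem to have been studied: \emph{does the radius chosen by cross-validation exceed the mesh norm?}

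We show that on the circle the answer is asymptotically decided by a fair coin. The leave-one-out model has exactly $j$ holes, i.e., arcs on which it is undefined, with probability tending to $2^{-j-1}$. Without holes it is asymptotically optimal. With holes, Shepard's model misses the optimal risk by a factor of order $n/\log n$. For $2\le d<2q+2$, which includes linear and quadratic fits in two and three dimensions, we prove
\[
 n\,\risk(\hat r)\ \Rightarrow\ \xi\,\|f\|_{L_2}^2,
 \qquad\text{whereas}\qquad
 \inf_r\risk(r)=n^{-(2q+2)/d+o(1)}.
\]
Here $\xi$ is standard exponential and $\Rightarrow$ is convergence in distribution. The reason is that the score can only detect a hole at a node. It keeps decreasing with the radius until the first node loses its neighbours. We also determine which numbers of folds avoid this failure.

A related effect is known in density estimation, where the largest nearest-neighbour distance forces likelihood cross-validation to oversmooth, cf.\,\cite{SG81}. Our geometric input is likewise rooted in known results. The largest nearest-neighbour distance and the coverage threshold have Gumbel limits, cf.\,\cite{Pe03,Ja86}, and the last holes form a Poisson process, cf.\,\cite{RB25}. For the uncovered volume we refer to \cite{Ha88}, and for the gap of order $\log\log n$ between covering a second sample and covering the domain to \cite{HPY25}. We prove the versions with folds and the joint limit that we need. The main work is to locate the minimizer of the score within the Gumbel window, whose relative width is $1/\log n$, and to evaluate the risk there.

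The paper is organized as follows. Section~\ref{sec:geo} contains the limit theorems for isolated nodes and holes. In Section~\ref{sec:frame} we split score and risk into a geometric and a deterministic part, uniformly in the radius, and obtain our main result, Theorem~\ref{thm:main}. Section~\ref{sec:shepard} treats Shepard's model in all dimensions. In the plane the outcome depends on the kernel.

\section{Isolated nodes and holes}\label{sec:geo}

The following assumptions hold throughout the paper.
\begin{itemize}
\item The kernel $K$ is radial, Lipschitz, positive on the open unit ball and zero outside, with $\int K=1$.
\item The function $f\in C^{q+2}(\T^d)$ is real-valued, not constant, and nonzero almost everywhere.
\item The radius ranges over $(0,r_{\max}]$. For $q\le1$ we take $r_{\max}=1/4$. For $q\ge2$ it is a sufficiently small constant, independent of $n$.
\item Since the score has jumps, $\hat r$ is any measurable choice with $\CV(\hat r)\le\inf_r\CV(r)+\mathrm e^{-n}$.
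\end{itemize}
Limits are taken along any sequence of pairs $(n,V)$ with $V\mid n$ and $n\to\infty$. \emph{With high probability} means with probability tending to one, and $a\sim b$ means $a/b\to1$ in probability. Positive constants $c,C$ do not depend on $n$, $V$ or $r$. We write $\|\cdot\|$ for the $L_2$-norm, $\omega$ for the volume of the unit ball, and $N=n-n/V$ for the size of the training sets.

\begin{definition}
Let $U(r)$ be the set of all $x$ for which $B(x,r)$ contains fewer than $D$ nodes. Its components are called \emph{holes}. The node $X_i$ is \emph{isolated} at radius $r$ if $B(X_i,r)$ contains fewer than $D$ nodes of $\bm Z_{-i}$. The largest radius with an isolated node is $\riso$. We put
\[
 H(r)=\int_{U(r)}f(x)^2\,\mathrm dx,\qquad
 I(r)=\frac1n\sum_{X_i\text{ isolated}}f(X_i)^2 .
\]
\end{definition}

Both $H$ and $I$ are non-increasing, and $\risk\ge H$, $\CV\ge I$. Let $\psi(t)=\mathrm e^{-t}\sum_{j<D}t^j/j!$, so that $\mathrm e^{-t}\le\psi(t)\le C\mathrm e^{-t/2}$, and define $L$ by $n\psi(L)=1$. Then
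\begin{equation}\label{eq:L}
 0\le L-\log n\le C\log\log n,\qquad
 n\psi(L+y)\sim\mathrm e^{-y}\quad\text{for }y=o(\log n).
\end{equation}

We shall use an elementary Poisson approximation. Take a bounded number of disjoint sets $W_a$ of volume $O(\log n/n)$ and index sets $\mathcal I_a$ of size at least $n/3$. Put $\mu_a=|\mathcal I_a|\,|W_a|$. For fixed integers $\ell_a\ge0$ we have, uniformly in these sets,
\begin{equation}\label{eq:poi}
 \Prob\big\{\#\{l\in\mathcal I_a:X_l\in W_a\}=\ell_a\text{ for all }a\big\}
 =(1+o(1))\prod_a\mathrm e^{-\mu_a}\frac{\mu_a^{\ell_a}}{\ell_a!}.
\end{equation}
Indeed, choosing and placing the counted nodes gives $(1+o(1))\prod_a\mu_a^{\ell_a}/\ell_a!$. Every other index $l$ gives a factor $1-\sum_{a:\,l\in\mathcal I_a}|W_a|$, and these factors multiply to $\exp(-\sum_a\mu_a+O(\log^2n/n))$.

\begin{lemma}\label{lem:vac}
Let $r$ be deterministic with $v=\omega r^d\asymp\log n/n$.
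\begin{enumerate}[(i)]
\item If $n\psi(Nv)\to\infty$, then $I(r)\sim\psi(Nv)\|f\|^2$. If $n\psi(Nv)\to0$, then $\riso<r$ with high probability.
\item If $n(\log n)^{d-1}\psi(nv)\to\infty$, then $H(r)\sim\psi(nv)\|f\|^2$. If $n(\log n)^{d-1}\psi(nv)\to0$, then $U(r)=\emptyset$ with high probability.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:poi} the expected values of $I(r)$ and $H(r)$ have the stated asymptotics. For the second moments consider two centres $x,y$. If $|x-y|\ge2r$, the balls are disjoint and the joint probability factorizes up to $1+o(1)$. Otherwise we use only the counts in $B(x,r)$ and in $B(y,r)\setminus B(x,r)$. The latter set has volume at least $cr^{d-1}|x-y|$. It thus contributes a factor of at most $C\exp(-cnr^{d-1}|x-y|)$, whose integral over $y$ is $O(n^{-1}(\log n)^{1-d})$. Adding the diagonal terms for $I$, we get
\[
 \frac{\Var I(r)}{(\E I(r))^2}\le o(1)+\frac{C}{n\psi(Nv)},\qquad
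 \frac{\Var H(r)}{(\E H(r))^2}\le o(1)+\frac{C}{n(\log n)^{d-1}\psi(nv)} .
\]
Chebyshev's inequality proves the first claims of (i) and (ii).

The expected number of isolated nodes is $(1+o(1))n\psi(Nv)$, which completes (i). For (ii) take an $(r/\log n)$-net of $\T^d$ with $O(n(\log n)^{d-1})$ points. If $U(r)\ne\emptyset$, then some point of the net lies in $U(r-r/\log n)$. For a given point this has probability $O(\psi(nv))$.
\end{proof}

By (i) and \eqref{eq:L}, the random variable
\[
 T=N\omega\riso^d-L
\]
is bounded in probability for every choice of $V$. We now determine its limit. On the circle we also need the distance $S_i$ from $X_i$ to its $D$-th successor, because
\begin{equation}\label{eq:arcs}
 U(r)=\bigcup_{i:\,S_i\ge2r}[X_i+r,\;X_i+S_i-r]\qquad(d=1).
\end{equation}

\begin{theorem}\label{thm:geo}
Let $\xi$ be standard exponential.
\begin{enumerate}[(i)]
\item If $d\ge2$, then $\mathrm e^{-T}\Rightarrow\xi$.
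\item Let $d=1$ and $\log n=O(V)$, and let $\Pi_n$ be the point process $\{(X_i,nS_i-L)\}_{i=1}^n$ on $\T\times(-\infty,\infty]$. Then $(\mathrm e^{-T},\Pi_n)\Rightarrow(\xi,\Pi)$, where $\Pi$ is a Poisson process with intensity $\mathrm e^{-y}\,\mathrm dx\,\mathrm dy$ which is independent of $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t$ and define $r$ by $N\omega r^d=L+t$. Then $T<t$ if and only if no node is isolated at radius $r$. Fix integers $a,b\ge0$, with $b=0$ if $d\ge2$, arcs $\mathcal A_1,\dots,\mathcal A_b$ and reals $y_1,\dots,y_b$. Count the ordered choices of $a$ distinct isolated nodes together with $b$ distinct indices $i_l$ such that $X_{i_l}\in\mathcal A_l$ and $nS_{i_l}-L\ge y_l$. By the method of factorial moments it suffices to show that the expected count tends to
\begin{equation}\label{eq:fact}
 \mathrm e^{-at}\prod_{l=1}^b|\mathcal A_l|\,\mathrm e^{-y_l}.
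\end{equation}

We condition on the positions of the chosen nodes, which we call anchors. Each requirement says that an open window counts fewer than $D$ nodes. A window of the first type is $B(X_i,r)$ and counts the nodes outside the fold of $i$. A window of the second type is $(X_{i_l},X_{i_l}+(L+y_l)/n)$ and counts all nodes. For $d=1$ all windows have length $2r+O(1/n)$, since $\log n=O(V)$.

If the windows are pairwise disjoint, then the anchors are distinct and no window contains the anchor of another. By \eqref{eq:L} and \eqref{eq:poi} these configurations contribute \eqref{eq:fact} in the limit.

Otherwise we group the windows into clusters, given by the components of their union. By \eqref{eq:poi} the bounds below multiply over different clusters, and a single window contributes $O(1)$. So it is enough to show that a cluster of $j\ge2$ windows contributes $o(1)$ after summing over its indices and integrating over its anchors.

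Let $\delta=O(r)$ be the diameter of the set of its centres. For any window $W$ of the cluster there is another one, $W'$, whose centre is at least $\delta/2$ away. The counts in $W$ and $W'\setminus W$ bound the probability by
\begin{equation}\label{eq:cluster}
 Cn^{-1}\exp(-cnr^{d-1}\delta).
\end{equation}
Hence the part $\delta>r/4$ contributes $O((\log n)^{j-1}n^{-c})$. If $\delta\le r/4$, the $j$ anchors are distinct, and the contribution is at most
\[
 Cn^{j-1}(nr^{d-1})^{-d(j-1)}=O\big((\log n)^{-(d-1)(j-1)}\big).
\]
This proves (i). For $d=1$ we need a further factor $o(1)$. If all windows are of the first type with anchors in one fold, the number of index tuples is reduced by a factor $1/V$ at least. In every other case $\delta\le r/4$ forces some window to count the anchor of another. We take this window as $W$. It may count at most $D-2$ further nodes, which improves \eqref{eq:cluster} by a factor $C/\log n$.
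\end{proof}

\section{General framework}\label{sec:frame}

We compare score and risk in three steps. First we compute the mean squared error of the well-conditioned local fits. Then we show that their contribution concentrates around this mean. Finally we bound the contribution of the ill-conditioned fits. What is left over is $H$ in the risk and $I$ in the score.

Consider the model built from $m\in\{n,N\}$ nodes and put
\[
 s=q+1,\qquad\lambda=mr^d,\qquad r_m=\Big(\frac{\log n}{\omega m}\Big)^{1/d},\qquad\mathcal R=[r_n/2,\,r_{\max}].
\]
Note that $\lambda\ge c\log n$ on $\mathcal R$. Let $p(u)\in\mathbb R^D$ be the vector of monomials of degree at most $q$, with $p_1=1$. Let $r^st_{x,r}(u)$ be the remainder in the Taylor expansion of $f(x+ru)$ to degree $q$. Uniformly for $|u|\le1$ we have $t_{x,r}=t_x+O(r)$, where $t_x$ is the homogeneous Taylor term of degree $s$. Define
\[
 Y=(G,g)=\frac1\lambda\sum_{j=1}^mK(u_j)\big(p(u_j)p(u_j)^\top,\;p(u_j)\,t_{x,r}(u_j)\big).
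\]
The matrix $\Gamma=\E G=\int Kpp^\top$ is positive definite. The normal equations give
\[
 R_r(\bm Z)(x)-f(x)=r^se_1^\top G^{-1}g\qquad\text{for }x\notin U(r),
\]
and Bernstein's inequality gives
\begin{equation}\label{eq:bern}
 \Prob\{|Y-\E Y|>\varepsilon\}\le C\mathrm e^{-c\lambda\min\{\varepsilon,\varepsilon^2\}},\qquad
 \E|Y-\E Y|^j=O(\lambda^{-j/2}).
\end{equation}

\begin{definition}
Fix a smooth function $\chi$ with values in $[0,1]$ and compact support in the positive definite matrices, such that $\chi(G)=1$ whenever $|G-\Gamma|\le\gamma_0$, for some $\gamma_0>0$. The pair $(x,r)$ is called \emph{regular} if $|G-\Gamma|\le\gamma_0$. We put
\[
 F(G,g)=\chi(G)\,e_1^\top G^{-1}g,\qquad
 M_m(r)=r^{2s}\int_{\T^d}\E F(Y)^2\,\mathrm dx,
\]
where $F=0$ for singular $G$.
\end{definition}

Both $Y$ and $\E Y$ lie in a convex cone $\{|g|\le CG_{11}\}$, on which $F$ and all its derivatives are bounded. Since $G$ is singular on $U(r)$, we have
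\begin{equation}\label{eq:point}
 |R_r(\bm Z)(x)-f(x)|^2\ \ge\ f(x)^2\,\mathbf 1_{U(r)}(x)+r^{2s}F(Y)^2,
\end{equation}
with equality if $x\in U(r)$ or $(x,r)$ is regular.

The bias of the method is $b_r(x)=\int K^*(u)f(x+ru)\,\mathrm du-f(x)$, where $K^*=Ke_1^\top\Gamma^{-1}p$ is the equivalent kernel. Let $\nu$ be the even one of the numbers $s$, $s+1$, and put $\sigma^2=1/\lambda+r^{2(\nu-s)}$.

\begin{lemma}\label{lem:mean}
There are constants $A,A'>0$ and $c_0,\dots,c_3\in\mathbb R$ such that the following holds uniformly for $r\in\mathcal R$.
\begin{enumerate}[(i)]
\item We have $\|b_r\|\asymp\|b_r\|_\infty\asymp r^\nu$, and $\|b_r\|^2\sim A'r^{2\nu}$ as $r\to0$.
\item We have $M_m(r)=(1+O(\lambda^{-1/2}))\,(Ar^{2s}/\lambda+\|b_r\|^2)\asymp r^{2s}\sigma^2$.
\item For $\lambda\le\log^3n$ we have $M_m(r)=r^{2s}\big(\sum_{j=0}^3c_j\lambda^{-j}+O(\lambda^{-4})\big)$. Here $c_0=A'$ for odd $q$, while $c_0=0$ and $c_1=A$ for even $q$.
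\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $K^*=KP^*$, where $P^*$ is the unique polynomial of degree at most $q$ with $\int KP^*P=P(0)$ for all $P$ of degree at most $q$. By uniqueness $P^*$ is radial. So the moments of $K^*$ of orders $1,\dots,\nu-1$ vanish, and Taylor's formula gives, uniformly in $x$,
\[
 r^{-\nu}b_r\to c\,\Big(\int K^*(u)|u|^\nu\,\mathrm du\Big)\,\Delta^{\nu/2}f\qquad(r\to0).
\]
Let $\varphi$ be the monic orthogonal polynomial of degree $\nu/2$ for the image of $K(u)\,\mathrm du$ under $u\mapsto|u|^2$. As $P^*$ has lower degree in $|u|^2$, we get
\[
 0=\int K^*(u)\varphi(|u|^2)\,\mathrm du=\int K^*(u)|u|^\nu\,\mathrm du+\varphi(0).
\]
The zeros of $\varphi$ lie in $(0,1)$, so the last integral is not zero. Also $\Delta^{\nu/2}f\ne0$, because $f$ is periodic and not constant. This proves (i) for small $r_{\max}$. For $q\le1$ we have $K^*=K$, whose Fourier transform has modulus less than one away from the origin. Then $b_r\ne0$ for all $r$, and continuity allows $r_{\max}=1/4$.

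(ii) Let $t^\perp$ denote the residual of the projection of $t$ onto the polynomials of degree at most $q$ in $L_2(K\,\mathrm du)$. Expanding $F$ at $\E Y$ gives
\[
 F(Y)=r^{-s}b_r(x)+\frac1\lambda\sum_jK^*(u_j)\,t_{x,r}^\perp(u_j)+O(|Y-\E Y|^2).
\]
The summands are independent and centred. By \eqref{eq:bern} we obtain
\[
 r^{-s}M_m(r)^{1/2}=\Big(r^{-2s}\|b_r\|^2+\frac{A+O(r)}{\lambda}\Big)^{1/2}+O(1/\lambda),\qquad
 A=\iint(K^*t_x^\perp)^2\,\mathrm du\,\mathrm dx .
\]
Here $A>0$, since $t_x$ has degree exactly $s$ for all $x$ in some open set. We square this identity. The errors $r/\lambda$ and $\sigma/\lambda$ are both $O(\sigma^2/\sqrt\lambda)$, which proves (ii).

(iii) Replacing $t_{x,r}$ by $t_x$ changes $F(Y)$ by $O(r)=O(\lambda^{-4})$. Afterwards $\E Y$ depends only on $x$. The joint cumulants of order $j\ge2$ of the entries of $Y$ are of the form $\lambda^{1-j}(a(x)+O(r^d))$ with bounded functions $a$. Hence the central moments are polynomials in $1/\lambda$ up to $O(r^d)$. Now expand $F^2$ at $\E Y$ to degree seven. By \eqref{eq:bern} the remainder has mean $O(\lambda^{-4})$. The leading coefficients follow by comparison with (i) and (ii).
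\end{proof}

For the second step we use, as in \cite{BH22}, the extension of McDiarmid's inequality from \cite{Co15}.

\begin{theorem}[Combes]\label{thm:combes}
Let $\bm Z$ have $n$ independent components and let $\gamma=\Prob\{\bm Z\notin\Xi\}$. Suppose that $|\phi(\bm z)-\phi(\bm z')|\le\ell\cdot\#\{i:z_i\ne z_i'\}$ for all $\bm z,\bm z'\in\Xi$. Then, for $t>0$,
\[
 \Prob\big\{|\phi(\bm Z)-\E\{\phi(\bm Z)\mid\bm Z\in\Xi\}|>\ell(\gamma n+t\sqrt n)\big\}\le2\gamma+2\mathrm e^{-2t^2}.
\]
\end{theorem}

Let $Y(x)$ be formed from $\bm Z$ at the point $x$, and $Y_i$ from $\bm Z_{-i}$ at the point $X_i$. The quantities
\[
 \widetilde\risk(r)=r^{2s}\int_{\T^d}F(Y(x))^2\,\mathrm dx,\qquad
 \widetilde{\CV}(r)=\frac{r^{2s}}n\sum_{i=1}^nF(Y_i)^2
\]
have the expected values $M_n(r)$ and $M_N(r)$.

\begin{lemma}\label{lem:conc}
With high probability, for all $r\in\mathcal R$,
\[
 |\widetilde\risk(r)/M_n(r)-1|\le n^{-1/7},\qquad|\widetilde{\CV}(r)/M_N(r)-1|\le n^{-1/7}.
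\]
\end{lemma}

\begin{proof}
Fix $r$. We call a quantity negligible if it is $O(n^{-a})$ for every $a$, uniformly in $r$. We have $|F(\E Y)|\le C\sigma$ by Lemma~\ref{lem:mean}\,(i). By \eqref{eq:bern} the event $|F(Y)|>\sigma\log n$ therefore has negligible probability. So we may replace $r^{-2s}\widetilde{\CV}(r)$ by
\[
 \phi=\frac1n\sum_{i=1}^n\min\{F(Y_i)^2,\sigma^2\log^2n\}.
\]
Let $\Xi$ be the set of samples for which every ball of radius $r$ contains at most $\lambda\log n$ nodes. Chernoff's bound for $O(n)$ balls of radius $2r$ shows that $\gamma$ is negligible.

Let two samples in $\Xi$ differ in $j$ nodes. The summands of these nodes change $\phi$ by at most $j\sigma^2\log^2n/n$. For any other index $i$, the change of $Y_i$ is at most $C/\lambda$ times the number of old and new positions in $B(X_i,r)$. Summed over $i$, this is at most $Cj\log n$. The truncated square is a Lipschitz function of $Y_i$ with constant $C\sigma\log n$. Thus Theorem~\ref{thm:combes} applies with $\ell=C\sigma\log^2n/n$. We take $t=\log n$. Outside an event of negligible probability we get
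\[
 |\widetilde{\CV}(r)/M_N(r)-1|\le\frac{C\log^3n}{\sigma\sqrt n}\le\frac{C\log^3n}{n^{1/6}},
\]
because $n\sigma^2\ge r^{-d}+nr^2\ge n^{1/3}$.

For $\widetilde\risk$, the effect of the truncation is negligible by Markov's inequality. Moving one node changes $Y(x)$ by at most $C/\lambda$, and only on a set of volume $2\omega r^d$. Hence the same $\ell$ works.

Finally, $\widetilde\risk$, $\widetilde{\CV}$ and $M_m$ are Lipschitz on $\mathcal R$ with constant $n^C$, and $M_m\ge n^{-C}$. A union bound over a grid of polynomial size finishes the proof.
\end{proof}

The third step needs care, since local polynomial fits can have unbounded variance, cf.\,\cite{SG96}, and the radii of interest are those at which some fits barely exist.

\begin{lemma}\label{lem:cond}
Fix $y\in\T^d$ and consider the model built from $m$ nodes.
\begin{enumerate}[(i)]
\item For $\rho\in\mathcal R$, with probability at least $1-C\mathrm e^{-cm\rho^d}$ all pairs $(x,r)$ with $|x-y|\le c\rho$ and $\rho\le r\le r_{\max}$ are regular.
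\item For every $\varepsilon>0$ there is $\eta\in(0,1/4)$ such that, with probability $1-o(1/n)$,
\[
 |R_r(\bm Z)(x)-f(x)|\le n^\varepsilon r^s
\]
whenever $|x-y|\le\eta r_m$, $(1-\eta)r_m\le r\le r_m\log n$ and $x\notin U(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the radii $\rho_j=(1+c)^j\rho\le r_{\max}$. With probability $1-C\exp(-c'm\rho_j^d)$ we have $|G-\Gamma|\le\gamma_0/2$ at $(y,\rho_j)$, and $B(y,2\rho_j)$ contains at most $Cm\rho_j^d$ nodes. The function $Kpp^\top$ is Lipschitz and supported on the unit ball. So for small $c$ the matrix $G$ changes by at most $\gamma_0/2$ when we pass to $(x,r)$ with $|x-y|\le c\rho_j$ and $\rho_j\le r\le\rho_{j+1}$. Now sum the probabilities over $j$.

(ii) For a set $J$ of $D$ indices put $w_J=\prod_{j\in J}K(u_j)$ and $\Delta_J(x,r)=|\det(p(u_j))_{j\in J}|$. We apply Cramer's rule to $e_1^\top G^{-1}g$ and expand both determinants by the Cauchy--Binet formula, cf.\,\cite{BT90}. Since $p$ and $t_{x,r}$ are bounded on the unit ball, this gives
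\begin{equation}\label{eq:cb}
 |R_r(\bm Z)(x)-f(x)|\le Cr^s\,\frac{\sum_Jw_J\Delta_J(x,r)}{\sum_Jw_J\Delta_J(x,r)^2}.
\end{equation}
Let $\bar r=2r_m\log n$. Only nodes in $B(y,\bar r)$ matter. For them $\Delta_J(x,r)\ge\Delta_J(y,\bar r)$, because the determinant is homogeneous and invariant under translation.

Call $J$ \emph{flat} if its nodes lie in $B(y,\bar r)$ and $\Delta_J(y,\bar r)<n^{-\varepsilon/2}$. For a fixed nonzero polynomial on a convex body, the set where its modulus is below $\delta$ has volume $O(\delta^a)$ for some $a>0$, cf.\,\cite{CW01}. As $m\bar r^d=O(\log^{d+1}n)$, the expected number of flat sets is at most $n^{-\beta}$ for some $\beta=\beta(\varepsilon)>0$ and all large $n$.

Choose an integer $k>1/\beta$ and $\eta<\min\{1/4,\beta/(3d)\}$, and put $B_0=B(y,(1-3\eta)r_m)$. We exclude three events, each of probability $o(1/n)$.
\begin{itemize}
\item There are $k$ disjoint flat sets. By independence the probability is at most $n^{-k\beta}$.
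\item There is a flat set, and $B_0$ contains fewer than $kD$ nodes. Counting only the $m-D$ nodes outside the flat set, we bound the probability by $n^{-\beta-(1-3\eta)^d+o(1)}$.
\item The ball $B(y,\bar r)$ contains more than $\log^{d+2}n$ nodes. Here Chernoff's bound applies.
\end{itemize}
Two cases remain. If no set is flat, the quotient in \eqref{eq:cb} is at most $n^{\varepsilon/2}$. Otherwise $B_0$ contains at least $kD$ nodes and hence a set which is not flat. Its nodes satisfy $|u_j|\le(1-2\eta)/(1-\eta)$, so its weight is bounded from below. By the Cauchy--Schwarz inequality the quotient is then at most
\[
 \Big(\sum_Jw_J\Big/\sum_Jw_J\Delta_J(x,r)^2\Big)^{1/2}\le C(\log n)^{(d+2)D/2}\,n^{\varepsilon/2}.\qedhere
\]
\end{proof}

We can now describe score and risk simultaneously for all radii.

\begin{theorem}\label{thm:split}
There is $\eta>0$ such that with high probability, for all $r\in\mathcal R$,
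\[
 \risk(r)\ge H(r)+(1-n^{-\eta})M_n(r),\qquad
 \CV(r)\ge I(r)+(1-n^{-\eta})M_N(r),
\]
and
\begin{align*}
 \risk(r)&\le H(r)+(1+n^{-\eta})M_n(r)&&\text{if }r\ge(1-\eta)r_n,\\
 \CV(r)&\le I(r)+(1+n^{-\eta})M_N(r)&&\text{if }r\ge(1-\eta)r_N.
\end{align*}
\end{theorem}

\begin{proof}
The lower bounds follow from \eqref{eq:point} and Lemma~\ref{lem:conc}. For the upper bound on $\risk$ we have to add the irregular pairs outside the holes.

Apply Lemma~\ref{lem:cond}\,(i) with $\rho=r_n/2$ and Markov's inequality. For some $\varepsilon>0$, the set of all $x$ that belong to an irregular pair has volume at most $n^{-4\varepsilon}$ with high probability. Next take a union bound over $O(n)$ centres $y$. By Lemma~\ref{lem:cond}\,(i) there are no irregular pairs with $r\ge r_n\log n$. For $(1-\eta)r_n\le r\le r_n\log n$, Lemma~\ref{lem:cond}\,(ii) bounds their contribution by $n^{-2\varepsilon}r^{2s}$. This is at most $n^{-\varepsilon}M_n(r)$, since $M_n(r)\ge cr^{2s}/\lambda$. It remains to decrease $\eta$.

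For $\CV$ we use the $n$ centres $y=X_i$, each of which is independent of its training set, and replace volume by the fraction of indices.
\end{proof}

Radii outside $\mathcal R$ can be ignored from now on. Indeed, for $r\le r_n/2$ score and risk are at least $cn^{-1/(2d)}$ by Lemma~\ref{lem:vac}, while at $r=2r_N$ both are $O(r_n^{2s})$.

For $d\le2s$ we put
\begin{equation}\label{eq:En}
 E_n=A_q\,n^{-2s/d}\Big(\frac{\log n}{\omega}\Big)^\alpha,\qquad
 (A_q,\alpha)=\begin{cases}(A',\,2s/d)&\text{for odd }q,\\(A,\,2s/d-1)&\text{for even }q.\end{cases}
\end{equation}
By Lemma~\ref{lem:mean},
\begin{equation}\label{eq:scale}
 M_n(r)\ge c\,(r/r_n)^{\alpha d}E_n\ \text{ on }\mathcal R,\qquad
 M_n(r)\sim(r/r_n)^{\alpha d}E_n\ \text{ for }r\in\mathcal R,\ r=O(r_n).
\end{equation}
For $d<2s$ we have $\alpha>0$, so the deterministic part favours small radii. The next lemma shows that the score follows this trend all the way down to $\riso$.

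\begin{lemma}\label{lem:stick}
Let $d<2s$. Then $\hat r>\riso$ with high probability, and $N(\hat r^d-\riso^d)\to0$ in probability.
\end{lemma}

\begin{proof}
Write $\lambda=Nr^d$. Fix $\varepsilon>0$ and let $r'$ be the radius belonging to $\lambda'=N\riso^d+\varepsilon$. Then $r'\sim r_N$ and $I(r')=0$. All of the following holds with high probability. By Theorem~\ref{thm:split},
\[
 \CV(r')\le(1+n^{-\eta})M_N(r')=n^{-2s/d+o(1)}.
\]
We exclude three ranges.

(a) Let $r\le\riso$, and let $i$ be the smallest index that is isolated at radius $\riso$. This index is invariant under a common translation of all nodes, so $X_i$ is uniformly distributed. As $f\ne0$ almost everywhere,
\begin{equation}\label{eq:penalty}
 I(r)\ge f(X_i)^2/n\ge n^{-1}(\log n)^{-1/4}.
\end{equation}
This exceeds $2\CV(r')$, since $d<2s$.

(b) Let $\lambda'+\varepsilon\le\lambda\le\log^3n$. By Lemma~\ref{lem:mean}\,(iii),
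\begin{equation}\label{eq:mu}
 N^{2s/d}M_N(r)=\mu(\lambda)+O(\lambda^{2s/d-4}),\qquad
 \frac{\mathrm d\mu}{\mathrm d\lambda}\ge c\,\lambda^{2s/d-3},
\end{equation}
where $\mu(\lambda)=\sum_{j=0}^3c_j\lambda^{2s/d-j}$ has the leading term $A_q\lambda^\alpha$. Integrating over the first or the last subinterval of length $\varepsilon$ gives
\[
 \mu(\lambda)-\mu(\lambda')\ge c\varepsilon\max\{\lambda^{2s/d-3},(\lambda')^{2s/d-3}\}.
\]
This dominates both error terms. Hence $M_N(r)\ge(1+c\varepsilon\log^{-3}n)M_N(r')$.

(c) Let $\lambda\ge\log^3n$. Then Lemma~\ref{lem:mean}\,(ii) gives $M_N(r)\ge c(\lambda/\lambda')^\alpha M_N(r')\ge2M_N(r')$.

By Theorem~\ref{thm:split} we have $\CV(r)>\CV(r')+\mathrm e^{-n}$ in all three ranges. Therefore $0<N(\hat r^d-\riso^d)<2\varepsilon$.
\end{proof}

We come to the main result. It is stated in terms of
\[
 Q=\frac{\risk(\hat r)}{\inf_r\risk(r)}\qquad\text{and}\qquad\theta_n=\frac{\log n}{V}-(d-1)\log\log n .
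\]

\begin{theorem}\label{thm:main}
Let $d<2q+2$, and let $E_n$ and $\alpha>0$ be given by \eqref{eq:En}.
\begin{enumerate}[(i)]
\item The optimal risk satisfies $\inf_r\risk(r)\sim E_n$.
\item If $\theta_n\to+\infty$, then $U(\hat r)=\emptyset$ with high probability, and $Q\sim(V/(V-1))^\alpha$.
\item Let $d=1$ and $\theta_n\to\tau\in[0,\infty)$. Then
\[
 \big(\text{number of holes at }\hat r,\ \ n\,\risk(\hat r)\big)\ \Rightarrow\ \Big(\mathcal N,\ \sum_{j=1}^{\mathcal N}\xi_jf(\zeta_j)^2\Big),\qquad
 \Prob\{\mathcal N\ge j\}=(1+\mathrm e^\tau)^{-j}.
\]
Here the $\xi_j$ are standard exponential, the $\zeta_j$ are uniform on $\T$, and all variables are independent. On the event that there is no hole, $Q\to1$ in probability.
\item Let $d\ge2$ and $\theta_n\to-\infty$. Then $U(\hat r)\ne\emptyset$ with high probability, and
\[
 n^{1+1/V}\,\risk(\hat r)\ \Rightarrow\ \xi\,\|f\|^2
\]
with a standard exponential $\xi$.
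\end{enumerate}
Leave-one-out cross-validation falls under (iii) with $\tau=0$ or under (iv).
\end{theorem}

\begin{proof}
(i) Fix a small $\varepsilon>0$. By Lemma~\ref{lem:vac} there are no holes at $(1+\varepsilon)r_n$, so the risk there is asymptotic to $(1+\varepsilon)^{\alpha d}E_n$. For $r\le(1-\varepsilon)r_n$ the same lemma gives $\risk(r)\ge cn^{-(1-\varepsilon)^d}$, which is of larger order than $E_n$. For all other radii, Theorem~\ref{thm:split} and \eqref{eq:scale} give $\risk(r)\ge(1-o(1))(1-\varepsilon)^{\alpha d}E_n$. Now let $\varepsilon\to0$.

For the other parts, Lemma~\ref{lem:stick} yields
\begin{equation}\label{eq:loc}
 n\omega\hat r^d=\frac{V}{V-1}\,\big(L+T+o_{\Prob}(1)\big).
\end{equation}
In particular $\hat r\sim r_N$, so Theorem~\ref{thm:split} and \eqref{eq:scale} give
\begin{equation}\label{eq:master}
 \risk(\hat r)=H(\hat r)+(1+o_{\Prob}(1))\Big(\frac V{V-1}\Big)^\alpha E_n .
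\end{equation}

(ii) By \eqref{eq:L} and \eqref{eq:loc}, with high probability
\[
 n\omega\hat r^d\ge L+(d-1)\log\log n+\min\{\theta_n/2,\log\log n\}.
\]
By Lemma~\ref{lem:vac}\,(ii) there are no holes at the radius for which equality holds. So there are none at $\hat r$, and \eqref{eq:master} gives the claim.

In (iii) and (iv) we have $\log n/V=O(\log\log n)$. Hence $n^{1+1/V}E_n\to0$, and \eqref{eq:loc} becomes
\begin{equation}\label{eq:loc2}
 n\omega\hat r^d=L+\frac{\log n}V+T+o_{\Prob}(1).
\end{equation}

(iii) By \eqref{eq:arcs}, the arcs of $U(\hat r)$ correspond to the points of $\Pi_n$ above the level $2n\hat r-L=T+\tau+o_{\Prob}(1)$. The length of an arc is $1/n$ times the excess over this level. We apply Theorem~\ref{thm:geo}\,(ii). Almost surely $\Pi$ has finitely many points above $\tau-\log\xi$, none at this level, and no two with the same first coordinate. So the arcs are disjoint with high probability, and the continuous mapping theorem applies to their number and to $nH(\hat r)$.

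Given $\xi$, the number $\mathcal N$ of points above the level is Poisson with mean $\xi\mathrm e^{-\tau}$. Their positions are uniform and their excesses are standard exponential. Finally,
\[
 \Prob\{\mathcal N=j\}=\int_0^\infty\mathrm e^{-x(1+\mathrm e^{-\tau})}\frac{(x\mathrm e^{-\tau})^j}{j!}\,\mathrm dx=\frac{\mathrm e^\tau}{(1+\mathrm e^\tau)^{j+1}}.
\]
Both claims now follow from \eqref{eq:master}.

(iv) Define $r(y)$ by $n\omega r(y)^d=L+\log n/V+y$. For fixed $y$ we have
\[
 n(\log n)^{d-1}\psi(n\omega r(y)^d)\sim\mathrm e^{-\theta_n-y}\to\infty .
\]
Thus Lemma~\ref{lem:vac}\,(ii) gives $n^{1+1/V}H(r(y))\to\mathrm e^{-y}\|f\|^2$ in probability. By monotonicity the convergence is locally uniform in $y$. We insert $y=T+o_{\Prob}(1)$ from \eqref{eq:loc2} and use Theorem~\ref{thm:geo}\,(i) and \eqref{eq:master}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Passing to subsequences, we see that on the circle $Q\to1$ in probability if and only if $V\to\infty$ and $V=o(\log n)$. For $2\le d<2q+2$ put $V^*=\log n/((d-1)\log\log n)$. Then $Q\to1$ if $V\to\infty$ and $V\le(1-\varepsilon)V^*$, whereas $Q=n^{2s/d-1+o_{\Prob}(1)}$ if $V\ge(1+\varepsilon)V^*$.
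\item Instead of assigning the value zero, one may discard all radii for which the score is undefined. These are the radii $r\le\riso$, so Lemma~\ref{lem:stick} and all statements about holes remain true. Filling the holes with another fixed continuous function $f_0$, where $f\ne f_0$ almost everywhere, only replaces $f$ by $f-f_0$ in the limit laws.
\end{enumerate}
\end{remark}

The leave-one-out method can also be repaired by imposing the mesh norm condition, which depends only on the nodes. In higher dimensions a repair may be unnecessary.

\begin{theorem}\label{thm:good}
Let $V=n$. Then $Q\to1$ in probability in each of the following cases:
\begin{enumerate}[(i)]
\item $d<2q+2$, and the score is minimized only over the radii with $U(r)=\emptyset$;
\item $d=2q+2$ and $q$ is odd;
\item $d>2q+2$ and $q$ is even.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mean}\,(ii) we have $M_N\sim M_n$ uniformly on $\mathcal R$. In cases (i) and (ii) we have $\alpha>0$ and $E_n=O(\log n/n)$, so the proof of Theorem~\ref{thm:main}\,(i) applies. With high probability the radius $(1+\varepsilon)r_n$ is admissible, and its score is asymptotic to $(1+\varepsilon)^{\alpha d}E_n$. On the other hand $I((1-\varepsilon)r_n)/E_n\to\infty$. By Theorem~\ref{thm:split} and \eqref{eq:scale} this forces $\hat r\sim r_n$ and $I(\hat r)=o_{\Prob}(E_n)$. It remains to show $H(\hat r)=o_{\Prob}(E_n)$.

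In case (i) we have $H(\hat r)=0$. In case (ii) we have $nE_n\to\infty$. Define $\rho$ by $\psi(n\omega\rho^d)=\varepsilon E_n$. Lemma~\ref{lem:vac} gives $I(\rho)\sim H(\rho)\sim\varepsilon E_n\|f\|^2$. Hence $\hat r>\rho$ and $H(\hat r)\le2\varepsilon E_n\|f\|^2$ with high probability.

In case (iii), $M_n$ is of order $n^{-(2s+2)/(d+2)}$ at $r=n^{-1/(d+2)}$. For $r\le2r_n$ it is at least $n^{-2s/d-o(1)}$, which is polynomially larger since $d>2s$. So only radii $r\ge2r_n$ compete, for the score as well as for the risk. There $H=I=0$ with high probability, and Theorem~\ref{thm:split} gives $\CV\sim\risk$ uniformly.
\end{proof}

\section{Application to Shepard's model}\label{sec:shepard}

We return to the model of \cite{BH22}, i.e., $q=0$ and $V=n$. Here $K^*=K$ and $t_x^\perp(u)=\nabla f(x)\cdot u$, so
\[
 A=\frac1d\,\|\nabla f\|^2\int K(u)^2|u|^2\,\mathrm du .
\]
Section~\ref{sec:frame} covers all dimensions except $d=2$. In the plane the leading term $Ar^2/\lambda=A/m$ does not depend on the radius, and the next term decides.

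\begin{lemma}\label{lem:kappa}
For $q=0$ the coefficient $c_2$ in Lemma~\ref{lem:mean} equals $A\kappa$, where
\[
 \kappa=3\int K(u)^2\,\mathrm du-2\,\frac{\int K(u)^3|u|^2\,\mathrm du}{\int K(u)^2|u|^2\,\mathrm du}.
\]
\end{lemma}

\begin{proof}
As before we replace $t_{x,r}$ by $t_x$. Now $G$ is a scalar with $\Gamma=1$, and $F^2=\phi(G)g^2$ with $\phi(G)=\chi(G)^2/G^2$. The reflection $u_j\mapsto-u_j$ of a single node preserves $G$, so the mixed terms of $g^2$ do not contribute. Hence
\[
 \E F(Y)^2=\frac1\lambda\int K(u)^2(\nabla f(x)\cdot u)^2\;\E\,\phi\Big(G'+\frac{K(u)}\lambda\Big)\,\mathrm du,
\]
where $G'$ is the contribution of $m-1$ nodes to $G$. It has mean $1-1/m$ and variance $\lambda^{-1}\int K^2+O(1/m)$. Since $\phi(1+a)=1-2a+3a^2+O(|a|^3)$, the inner expected value is
\[
 1+\frac{3\int K^2-2K(u)}{\lambda}+O(\lambda^{-3/2})\qquad\text{for }\lambda\le\log^3n .
\]
Integrating over $u$ and $x$ gives the assertion.
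\end{proof}

\begin{theorem}\label{thm:shepard}
For Shepard's model with leave-one-out cross-validation the following holds.
\begin{enumerate}[(i)]
\item If $d=1$, then $\inf_r\risk(r)\sim A\log n/(2n^2)$. The chosen model has exactly $j$ holes with probability tending to $2^{-j-1}$. Without holes $Q\to1$ in probability. Given that there is a hole, $Q\log n/n$ converges in distribution to a positive random variable.
\item If $d=2$, then $\inf_r\risk(r)\sim A/n$. For $\kappa>0$ we have $Q\to1$ in probability. For $\kappa<0$ we have $Q\Rightarrow1+\xi\|f\|^2/A$ with a standard exponential $\xi$.
\item If $d\ge3$, then $Q\to1$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (iii) are contained in Theorems~\ref{thm:main} and \ref{thm:good}. Let $d=2$. By Lemmata~\ref{lem:mean} and \ref{lem:kappa},
\begin{equation}\label{eq:plane}
 M_m(r)\ge\frac Am\Big(1-\frac C{\sqrt\lambda}\Big)\ \text{ on }\mathcal R,\qquad
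 M_m(r)=\frac Am\Big(1+\frac\kappa\lambda+O(\lambda^{-2})\Big)\ \text{ for }\lambda\le\log^3n .
\end{equation}
With high probability $H=I=0$ for $r\ge2r_n$. Hence Theorem~\ref{thm:split} gives $\inf_r\risk(r)\sim A/n$.

Let $\kappa>0$. For $r\le2r_n$ the score is at least $(1+c/\log n)A/N$. At $\lambda=\log^2n$ it is at most $(1+C/\log^2n)A/N$. So $\hat r>2r_n$, and $\risk(\hat r)\sim\CV(\hat r)\le(1+o(1))A/n$.

Let $\kappa<0$. We go through the proof of Lemma~\ref{lem:stick}, where now $\CV(r')\le(1-c/\log n)A/N$. In range (a), the bounds \eqref{eq:penalty} and \eqref{eq:plane} give $\CV(r)>A/N$. In range (b), the estimate \eqref{eq:mu} still holds, since $\mathrm d\mu/\mathrm d\lambda\sim A|\kappa|\lambda^{-2}$. In range (c), \eqref{eq:plane} gives $\CV(r)\ge(1-C\log^{-3/2}n)A/N$. So the conclusion of the lemma remains valid. As in Theorem~\ref{thm:main}\,(iv) we obtain $nH(\hat r)\Rightarrow\xi\|f\|^2$, while $nM_n(\hat r)\to A$.
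\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Both signs of $\kappa$ occur in the plane. The hat kernel has $\kappa=27/(14\pi)>0$. Now let $k(u)$ be $1$ for $|u|<1$, $|u|^{-2}/6$ for $1\le|u|<\mathrm e^6$, and zero otherwise. Then
\[
 3\,\frac{\int k^2}{\int k}-2\,\frac{\int k^3|u|^2}{\int k^2|u|^2}\le\frac{37}{36}-\frac65<0 .
\]
Rescaling, normalizing and a close Lipschitz approximation preserve this sign. This gives a radially non-increasing kernel with $\kappa<0$.
\item The experiment in \cite{BH22} uses $d=1$, the hat kernel, $f(x)=\sqrt2\sin(2\pi x)$ and $n=10\,000$, so that $A=4\pi^2/15$. Our leading-order formulas put the optimal risk at about $1.2\cdot10^{-7}$ and the mean cost of one hole at $10^{-4}$. There is no conflict with the theorems of \cite{BH22}, which concern a fixed radius. However, their mesh norm condition fails at the selected radius with limiting probability at least $1/2$.
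\end{enumerate}
\end{remark}

\section{Conclusion}

For exact data, the cross-validation score and the risk of moving least squares each consist of a deterministic part and a geometric part. The geometric part counts isolated nodes in the score and measures holes in the risk. For $d<2q+2$ the minimizer of the score is asymptotically the radius at which the last isolated node disappears. The holes that remain limit the leave-one-out method to the rate $1/n$, with limiting probability $1/2$ on the circle and $1$ in higher dimensions. A slowly growing number of folds or a check of the mesh norm restores asymptotic optimality.

Our results are asymptotic and concern uniform nodes on the torus. They do not cover odd degrees with $d>2q+2$, even degrees $q\ge2$ with $d=2q+2$, or planar Shepard kernels with $\kappa=0$. Methods which enlarge the radius or lower the degree inside the holes need a separate analysis.

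\end{document}
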